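\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\E}{{\sf E}}
\newcommand{\Prob}{{\sf P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{\LARGE\bf The Steady-State Posterior for Tracking\\ a Scalar Target in Dense Clutter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the accuracy of the optimal filter in two single-target problems with data association uncertainty. In the main problem, a scalar diffusion with bounded drift is observed through a smooth bi-Lipschitz sensor, with missed detections and Poisson clutter. We take a limit in which the tracking error is small, but large compared with the sensor noise and with the motion between scans. Uniformly in time after an initial transient, the rescaled posterior converges in law to the random density proportional to $\exp(\W(u)-|u|/2)$, where $\W$ is a two-sided Wiener process. For a Gaussian random walk with step variance $q$, detection probability $P_D$ and any fixed sensor noise, the steady-state minimum mean-square error is asymptotic to $16\zeta(3)\,q^2\lambda^2/P_D^4$ as the clutter density $\lambda$ tends to infinity.

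The other problem concerns the continuous-time association probability filter with white-noise clutter, for a signal of known amplitude that advances along an infinite row of channels. Its steady state is obtained exactly, at every signal-to-noise ratio.
\end{abstract}

\section{INTRODUCTION}

The designer of a tracking system needs to know how accurately a target can be followed. For a linear Gaussian model with measurements of known origin, the posterior is Gaussian and its steady-state variance solves the algebraic Riccati equation. In clutter, the posterior is a mixture over all association histories, and its shape remains random for all time.

Much of the literature is about computing or approximating this posterior. The probabilistic data association (PDA) filter replaces it by a Gaussian after each scan~\cite{BF}. Yang, Huang and Mehta~\cite{YHM} formulated the scalar nonlinear problem in continuous time, with clutter represented by white-noise channels, and coupled a filter for the association probabilities to a feedback particle filter; see also~\cite{YM}. These works leave open what the optimal posterior looks like after a long time, and how large its error is.

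Two tools are commonly used to predict the error. The modified Riccati equation~\cite{FBSG} rests on the Gaussian approximation. The posterior Cram\'er--Rao bound~\cite{ZWB} is rigorous, but it is only a lower bound.

A more recent approach comes from statistical physics. Kim and Lamacraft~\cite{KL} identified the posterior of a random walk seen in noisy images with a directed polymer. In one dimension, their simulations show a log-posterior shaped like a rough wedge, and they argue heuristically that the error stays bounded. McCulloch and Nahum~\cite{MN} studied two and three dimensions by renormalization and simulation. Both papers review earlier work in this direction. We are not aware of a previous determination of the steady-state posterior or of the error constant.

In this paper both are obtained, for one target on the line. The main result, Theorem~\ref{thm:main}, treats a diffusion with bounded drift and a smooth bi-Lipschitz sensor, in a dense Poisson clutter limit. Centered at the true state and measured in an explicit unit of length, the posterior converges in law to
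\begin{equation}
\rho(u)=\frac{U(u)}{\int U},\qquad U(u)=e^{\W(u)-|u|/2},\label{eq:rho}
\end{equation}
where $\W$ is a standard two-sided Wiener process. The model enters only through the unit of length. For a Gaussian random walk, the steady-state minimum mean-square error therefore satisfies
\begin{equation}
e(\lambda)\sim 16\,\zeta(3)\,\frac{q^2\lambda^2}{P_D^4},\qquad\lambda\to\infty,\label{eq:law}
\end{equation}
where $\zeta$ is the Riemann zeta function and $16\zeta(3)\approx19.23$.

The density~\eqref{eq:rho} is familiar in statistics as the limiting posterior of a \emph{static} change point~\cite{IH}. Rubin and Song~\cite{RS} proved that
\begin{equation}
\E\Big(\int u\,\rho(u)\ud u\Big)^2=16\,\zeta(3).\label{eq:RS}
\end{equation}
Our contribution is to show that the same law is the steady state of the filter for a \emph{moving} target in clutter.

The mechanism is seen most simply in the channel model of~\cite{YHM}. When a signal of known amplitude advances along an infinite row of channels, no limit is needed. Theorem~\ref{thm:assoc} shows that, in steady state, the ratios of neighboring association probabilities are independent gamma variables whose shape parameter changes by one at the true channel.

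Both proofs start from known invariant measures of directed polymers~\cite{OY,BG}. These describe a filter that is fed with clutter alone, and we tilt them to account for the target. Related two-sided profiles occur in the theory of shocks~\cite{Bal,DR}. The other borrowed techniques are credited where they are used.

Sec.~\ref{sec:assoc} treats the association probabilities and Sec.~\ref{sec:dense} the posterior in dense clutter. Sec.~\ref{sec:compare} compares~\eqref{eq:law} with the classical predictions. The proofs of the theorems are in the Appendix.

\section{Association Probability in Steady State}\label{sec:assoc}

\subsection{Problem Statement, Assumptions and Notation}

The model has the following parts:
\begin{enumerate}
\item The observation channels are indexed by $m\in\Z$. At time $t$ the target occupies channel $A_t$.
\item The process $A_t$ jumps from $m$ to $m+1$ at rate $c>0$.
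\item For known constants $h\neq0$ and $\sigma_W>0$,
\begin{equation}
\ud Z_t^m=1_{[A_t=m]}\,h\ud t+\sigma_W\ud W^m_t,\label{eq:channels}
\end{equation}
where the $W^m$ are independent standard Wiener processes, independent of $A$.
\end{enumerate}

Equation~\eqref{eq:channels} is the observation model of~\cite{YHM} with constant amplitude. In that paper the association jumps uniformly among finitely many values. Here the channels are ordered, like range cells crossed by a receding target.

The association probability $\beta_t^m$ is the conditional probability of $[A_t=m]$ given the observations up to time $t$. It obeys the Wonham filter
\[
\ud\beta_t^m=c(\beta_t^{m-1}-\beta_t^m)\ud t+\frac{h}{\sigma_W^2}\beta_t^m\Big(\ud I_t^m-\sum_j\beta_t^j\ud I^j_t\Big),
\]
with innovations $\ud I_t^m=\ud Z_t^m-h\beta_t^m\ud t$. The only dimensionless parameter is $\theta:=c\,\sigma_W^2/h^2$.

\subsection{Exact Steady State}

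Let $\{\Gamma_m\}_{m\in\Z}$ be independent gamma variables of unit scale, with shape $\theta$ for $m\le0$ and shape $\theta+1$ for $m\ge1$. Define
\begin{equation}
U(0)=1,\qquad\frac{U(m-1)}{U(m)}=\frac{\Gamma_m}{\theta},\qquad\bar U=\frac{U}{\sum_mU(m)}.\label{eq:Ugamma}
\end{equation}
By Jensen's inequality $\E\,U(m)^{1/2}$ decays geometrically in $|m|$. Hence the sum is finite, and its logarithm is integrable. Let $\psi$ denote the digamma function. The next theorem is proved in Appendix~\ref{app:assoc}.

\begin{theorem}\label{thm:assoc}
For the model above and every $\theta>0$, the following hold.
\begin{enumerate}
\item Suppose that the filter starts from the random prior $\beta_0=\bar U$, and that $A_0$ is drawn from $\beta_0$. Then for all $t\ge0$ the sequence $(\beta_t^{A_t+m})_{m\in\Z}$ has the law of $\bar U$, and
\begin{equation}
\E\,\beta_t^{A_t}=b(\theta):=1-2\theta\big(\psi(1+\theta)-\log\theta\big).\label{eq:b}
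\end{equation}
\item Suppose that $A_0$ is known. Then $(\beta_t^{A_t+m})_{m\in\Z}$ converges in law to $\bar U$, in $\ell^2(\Z)$, as $t\to\infty$. Moreover $0\le\E\,\beta_t^{A_t}-b(\theta)\le C/t$, where $C$ depends only on $c,h,\sigma_W$.
\end{enumerate}
\end{theorem}

\begin{example}
The number $b(\theta)$ is the mean probability assigned to the correct association. For instance, $b(0.1)\approx0.624$ and $b(1)\approx0.154$. The two extremes are as follows:
\begin{enumerate}
\item For a strong signal, $\theta\to0$, we have $1-b(\theta)\sim2\theta\log(1/\theta)$.
\item For a weak signal, $\theta\to\infty$, we have $b(\theta)\sim1/(6\theta)$. On each side of the origin, $\log U$ is a random walk whose steps have mean $\sim-1/(2\theta)$ and variance $\sim1/\theta$. On the scale of $\theta$ channels, these are the drift and variance in~\eqref{eq:rho}.
\end{enumerate}
\end{example}

\section{The Optimal Filter in Dense Clutter}\label{sec:dense}

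We now turn to the clutter model of the classical PDA literature.

\subsection{Problem Statement}

The assumptions are as follows:
\begin{enumerate}
\item The target state $X_t\in\R$ solves
\[
\ud X_t=a(X_t)\ud t+\sigma_B\ud B_t,
\]
where $a$ is bounded and Lipschitz, $\sigma_B>0$, and $\E X_0^8<\infty$.
\item Scans occur at times $t_n=n\Delta$, $n\ge1$. At each scan the target is detected with probability $P_D\in(0,1]$. A detection produces the measurement $h(X_{t_n})+\sigma_WV_n$, where $\sigma_W>0$ and $V_n$ is standard Gaussian.
\item The derivative $h'$ is Lipschitz, and $0<\inf h'\le\sup h'<\infty$.
\item The scan $Y_n$ is the unlabeled set consisting of the target measurement, if any, and a Poisson process of intensity $\lambda$ on $\R$.
\end{enumerate}
The initial state, the Wiener process $B$, the detections, the $V_n$ and the clutter processes are mutually independent.

Let $\pi_n$ be the conditional law of $X_{t_n}$ given $Y_{1:n}=(Y_1,\dots,Y_n)$, and let $\hat X_n$ be its mean. Define the lengths
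\begin{equation}
\eps:=\frac{\sigma_B^2\lambda\Delta}{P_D^2},\qquad\ell(x):=\eps\,h'(x).\label{eq:eps}
\end{equation}
The \emph{dense clutter limit} refers to any sequence of parameters $(\lambda,\Delta,\sigma_W)$ along which
\begin{equation}
\eps\to0,\qquad\sqrt\Delta/\eps\to0,\qquad\sigma_W/\eps\to0,\label{eq:regime}
\end{equation}
while $a,h,\sigma_B,P_D$ and the law of $X_0$ stay fixed. The second condition is equivalent to $\lambda\eps\to\infty$: an interval of length $\eps$ contains many false alarms in each scan.

\subsection{Limit Law for the Posterior}

Let $\hat\pi_n$ be the image of $\pi_n$ under the map $x\mapsto(x-X_{t_n})/\ell(X_{t_n})$. It is the posterior as seen from the target. We regard it as a random element of the space of probability measures with the weak topology.

\begin{theorem}\label{thm:main}
Under assumptions (i)--(iv), fix $t_0>0$. In the limit~\eqref{eq:regime}, for any choice of scan indices $n$ with $t_n\ge t_0$:
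\begin{enumerate}
\item $\hat\pi_n$ converges in law to the random density $\rho$ of~\eqref{eq:rho};
\item $\E(\hat X_n-X_{t_n})^2=\big(16\zeta(3)+o(1)\big)\,\E\,\ell(X_{t_n})^2$.
\end{enumerate}
\end{theorem}

Since the indices are arbitrary, the convergence is uniform over $t_n\in[t_0,\infty)$.

The proof has four parts. On a time interval of order $\eps^2$, the unnormalized filter converges to the stochastic heat equation
\begin{equation}
\partial_sf=\tfrac12\partial_u^2f+f\,\xi,\label{eq:she}
\end{equation}
where $\xi$ is space-time white noise when no target is present (Appendix~\ref{app:finite}). This is the Zakai equation for a version of~\eqref{eq:channels} with a continuum of channels and a Brownian target. The law of $\rho$ is an exact steady state of that filter (Appendix~\ref{app:she}). To exchange the limits of long time and dense clutter, we bound the error uniformly in time (Appendix~\ref{app:moment}) and show that the filter forgets its past on the time scale $\eps^2$ (Appendix~\ref{app:forget}). The parts are combined in Appendix~\ref{app:main}.

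\begin{remark}
The density $\rho$ is nowhere differentiable and has exponential tails. Thus the posterior does not become Gaussian, even though it concentrates on a region where the model is almost linear.
\end{remark}

\begin{remark}
The sensor noise does not appear in the limit. The error also \emph{increases} with the sensor slope $h'$, because a steeper sensor maps a given interval of states onto more false alarms.
\end{remark}

\subsection{Example: Linear Case}

Consider a random walk with known initial state and $N(0,q)$ steps. A detection gives its position plus $N(0,r)$ noise. Let $e_n(\lambda)$ be the minimum mean-square error after $n$ scans.

\begin{corollary}\label{cor}
Fix $q,r>0$ and $P_D\in(0,1]$. Then $e_n(\lambda)$ increases with $n$ to a limit $e(\lambda)$, and~\eqref{eq:law} holds.
\end{corollary}

\begin{proof}
Revealing the state at the first scan turns $e_{n+1}$ into $e_n$, so $e_n\le e_{n+1}$. Now divide all lengths by $\lambda^2$. This gives the model above with $a=0$, $h(x)=x$, $\sigma_B=1$, $\Delta=q\lambda^{-4}$, $\sigma_W=\sqrt r\,\lambda^{-2}$ and clutter intensity $\lambda^3$. Then $\eps=q/(P_D^2\lambda)$ and~\eqref{eq:regime} holds. Apply Theorem~\ref{thm:main}(ii) and multiply by $\lambda^4$.
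\end{proof}

\section{Comparison with Classical Predictions}\label{sec:compare}

We use the model of Corollary~\ref{cor}.

\subsection{Posterior Cram\'er--Rao Bound}

The steady-state bound is the positive solution of $P^{-1}=(P+q)^{-1}+J$, where $J$ is the Fisher information of one scan~\cite{ZWB}. Thus $P\le\sqrt{q/J}$. The information inequality, applied to the number of measurements in a fixed interval, shows that $J$ is at least a constant times $1/(1+\lambda)$. The bound is therefore $O(\lambda^{1/2})$, while the true error has order $\lambda^2$.

\subsection{Modified Riccati Equation}

This comparison is a formal calculation and is not used elsewhere. For a Gaussian prediction with large variance $P$, the mean variance reduction in one scan is, to leading order, $P_D^2\sqrt P/(4\sqrt\pi\lambda)$. Equating it to $q$, as in~\cite{FBSG}, gives $P=16\pi\,q^2\lambda^2/P_D^4$. The Gaussian approximation thus predicts the right order, with a constant that exceeds the optimal one by the factor $\pi/\zeta(3)\approx2.61$.

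Our results are restricted to a single target with first-order dynamics in one dimension. They do not cover the white-noise acceleration model simulated in~\cite{YHM}.

\appendix

\subsection{A Criterion for Steady State}\label{app:crit}

Let $U$ be given by~\eqref{eq:Ugamma} on $\Z$, or by~\eqref{eq:rho} on $\R$. On $\Z$, integrals mean sums. Let $f\mapsto f_t$ be a random positive linear map, independent of $U$, such that $(f(x+\cdot))_t$ and $f_t(x+\cdot)$ have the same law. In our applications it is the Zakai flow driven by pure noise. Call a functional $F$ \emph{projective} if $F(kf)=F(f)$ for all constants $k>0$.

\begin{lemma}\label{lem:crit}
Suppose that
\begin{equation}
\E[U_t(0)F(U_t)]=\E F(U)\label{eq:star}
\end{equation}
whenever $F(f)$ is a bounded continuous function of finitely many ratios $f(x_i)/f(0)$. Then, for every bounded measurable projective $F$,
\begin{equation}
\E\Big[\frac1{\int U}\int U_t(x)\,F(U_t(x+\cdot))\ud x\Big]=\E F(U).\label{eq:steady}
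\end{equation}
\end{lemma}

By Bayes' formula, the left side of~\eqref{eq:steady} is the mean of $F$ at the posterior centered on the true state, when the prior is $U/\int U$.

\begin{proof}
A monotone class argument extends~\eqref{eq:star} to all bounded measurable projective $F$. We may assume $F\ge0$.

We have $\E U(x)=1$. Under the measure weighted by $U(x)$, the function $U(x+\cdot)/U(x)$ has the law of $U$. On $\R$ this is the Cameron--Martin formula, since the weight reverses the drift between $0$ and $x$. On $\Z$ it holds because the weight $\Gamma/\theta$ changes shape $\theta$ to $\theta+1$, and the weight $\theta/\Gamma$ changes it back. Consequently
\[
\E H(U(x+\cdot))=\E H(U)
\]
for every $H\ge0$ that is homogeneous of degree one. (On $\R$ this is the stationarity property of Brown and Resnick~\cite{BR}.)

Apply this identity, with shift $-x$, to
\[
H(f)=\frac{f(0)}{\int f}\,\E\big[f_t(x)F(f_t(x+\cdot))\big].
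\]
Since $U(0)=1$, it gives
\[
\E\Big[\frac{U_t(x)F(U_t(x+\cdot))}{\int U}\Big]=\E\Big[\frac{U(-x)}{\int U}\,U_t(0)F(U_t)\Big].
\]
Integrate over $x$ and use~\eqref{eq:star}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:assoc}}\label{app:assoc}

Rescale time and the observations so that $h=\sigma_W=1$ and $c=\theta$. Then $\beta_t^m=f_t(m)/Q_t$, where $Q_t=\sum_mf_t(m)$, $f_0=\beta_0$, and
\begin{equation}
\ud f_t(m)=\theta\big(f_t(m-1)-f_t(m)\big)\ud t+f_t(m)\ud Z_t^m.\label{eq:zakai}
\end{equation}
The solution meant here is
\begin{equation}
f_t(m)=\E_N\Big[f_0(m-N_t)\exp\Big(\int_0^t\ud Z_s^{\,m-N_{t-s}}-\frac t2\Big)\Big],\label{eq:FK}
\end{equation}
where the average is over a Poisson process $N$ of rate $\theta$.

\smallskip\noindent{\bf Stationarity.} In this step the $Z^m$ are independent Wiener processes. Truncate the system to $-L\le m\le L$, and replace the equation at $-L$ by $\ud f_t(-L)=f_t(-L)\ud Z_t^{-L}$. We use the Burke property of O'Connell and Yor~\cite{OY}, in the form of~\cite[Sec.~3]{SV}:

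\emph{Let $V_t$ solve the truncated system, with initial ratios $\theta V_0(m-1)/V_0(m)$ that are i.i.d.\ gamma of shape $\theta$ and independent of the noise. Then the ratios at time $t$ have the same joint law. They are independent of $V_t(L)/V_0(L)$, which has the law of $e^{B_t-t/2}$.}

In those references the statement is written for the partition functions $\theta^{-m}e^{(\theta+1/2)t}V_t(m)$.

Normalize $V_0(0)=1$. The weight $V_0(0)/V_0(L)$ changes the law of $V_0$ into that of $U$ on $[-L,L]$. Let $U^L_t$ be the truncated solution started from $U$. For $F$ as in~\eqref{eq:star} and $L$ large,
\[
\E[U_t^L(0)F(U_t^L)]=\E\Big[\frac{V_t(0)}{V_0(L)}F(V_t)\Big]
=\E\Big[\frac{V_t(L)}{V_0(L)}\Big]\,\E\Big[\frac{V_t(0)}{V_t(L)}F(V_t)\Big]=\E F(U).
\]
The truncated solution is given by~\eqref{eq:FK} with the backward path stopped at $-L$. Since $\E U\equiv1$,
\[
\E|U_t^L(m)-U_t(m)|\le2\,\Prob(N_t>m+L)\to0.
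\]
This proves~\eqref{eq:star}, and Lemma~\ref{lem:crit} gives the first claim in (i).

\smallskip\noindent{\bf The formula for $b(\theta)$.} Return to the true observation law, and write $|\cdot|$ for the $\ell^2$ norm. We have $\ud Q_t=Q_t\sum_m\beta_t^m\ud Z_t^m$, so $\log Q_t$ has drift $\beta_t^{A_t}-\frac12|\beta_t|^2$. Also $\E\beta_t^{A_t}=\E|\beta_t|^2$. Therefore
\begin{equation}
\E\log Q_t=\frac12\int_0^t\E|\beta_s|^2\ud s.\label{eq:duncan}
\end{equation}
In steady state the integrand is a constant $b$.

Between jumps of $A$, equation~\eqref{eq:zakai} shows that $\log f_t(A_t)$ has drift $\theta f_t(A_t-1)/f_t(A_t)-\theta+\frac12$. Its mean is $\E\Gamma_0-\theta+\frac12=\frac12$. The jumps occur at rate $\theta$ and have mean $\E\log(\theta/\Gamma_1)=\log\theta-\psi(1+\theta)$. The difference $\log f_t(A_t)-\log Q_t=\log\beta_t^{A_t}$ has a constant finite mean. Hence
\[
\tfrac12+\theta\big(\log\theta-\psi(1+\theta)\big)=\tfrac12b,
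\]
which is~\eqref{eq:b}.

\smallskip\noindent{\bf Convergence.} In the setting of (i), let $\beta^\circ$ and $Q^\circ$ belong to the filter that is also told $A_0$. By translation invariance, it suffices to prove (ii) for $\beta^\circ$. Since $\beta_t$ is a conditional expectation of $\beta^\circ_t$,
\[
g(t):=\E|\beta_t^\circ-\beta_t|^2=\E|\beta_t^\circ|^2-b.
\]
Revealing $A_s$ can only increase $\E|\beta_t^\circ|^2$, and changes it to $\E|\beta^\circ_{t-s}|^2$. So $g$ is nonincreasing. By linearity, $Q_t\ge\beta_0^{A_0}Q_t^\circ$. Applying~\eqref{eq:duncan} to both filters gives
\[
\tfrac12t\,g(t)\le\E\log(Q^\circ_t/Q_t)\le\E\log(1/\beta_0^{A_0})=\E\log\sum_mU(m)<\infty.
\]
This proves (ii).

\subsection{Steady State for a Continuum of Channels}\label{app:she}

Let $\K_T(y,x)$ be the It\^o solution of~\eqref{eq:she} at $(T,x)$ with initial condition $\delta_y$. The solution from a function or measure $f$ is $f_T(x)=\int\K_T(y,x)f(\mathrm dy)$. We use two known facts.
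\begin{enumerate}
\item The kernel $\K_T$ is positive and continuous. The law of $\K_T(y,x)/\phi_T(x-y)$ does not depend on $x,y$, where $\phi_T$ is the $N(0,T)$ density~\cite{AKQ2}. This law has mean one and finite moments of all positive~\cite{CD} and negative~\cite{MF} orders.
\item If $V=e^{\W}$ is independent of $\xi$, then $V_T/V_T(0)$ has the law of $V$~\cite{BG}.
\end{enumerate}

A function $F$ of probability measures defines a projective functional by normalization. For a probability measure $\mu$, put
\[
\Pi_T^\mu(F):=\E\int\mu_T(x)\,F(\mu_T(x+\cdot))\ud x.
\]

\begin{lemma}\label{lem:she}
For all $T>0$ and bounded measurable $F$, we have $\E\,\Pi_T^\rho(F)=\E F(\rho)$. Moreover, $\E\int u^4\rho(u)\ud u<\infty$.
\end{lemma}

\begin{proof}
We verify~\eqref{eq:star} by tilting the invariant measure at two distant points. A similar tilt is used for last-passage percolation in~\cite{EJS}. Define the projective functional
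\[
D_L(f)=e^{-L/4}f(0)\big(f(L)f(-L)\big)^{-1/2}.
\]
The weight $D_L(V)$ changes the law of $V$ into that of $U^L(x)=\exp(\W(x)-\frac12\min(|x|,L))$. Let $F$ be as in~\eqref{eq:star}, and let $L\ge\max_i|x_i|$. By fact (ii),
\[
\E F(U)=\E[D_L(V)F(V)]=\E[D_L(V_T)F(V_T)].
\]
Factor $D_L(V)$ out of $D_L(V_T)$ and change measure again. This gives
\begin{equation}
\E F(U)=\E\big[U_T^L(0)\,F(U^L_T)\,(R_L^+R_L^-)^{-1/2}\big],\qquad R_L^\pm:=\frac{U^L_T(\pm L)}{U^L(\pm L)}.\label{eq:tilt}
\end{equation}

Let $L\to\infty$. By dominated convergence, $U_T^L(x)\to U_T(x)$ in $L^1$ for each $x$. Next,
\[
R_L^+=\int\K_T(L+y,L)\,e^{\W(L+y)-\W(L)+k_L(y)}\ud y,\qquad k_L(y)=\tfrac12(L-|L+y|)_+.
\]
Here $0\le k_L(y)\le\frac12(-y)_+$, with equality on the right once $L\ge|y|$. Thus $R^+_L$ differs by $o(1)$ in $L^1$ from a fixed functional of the white noises $(\mathrm d\W,\xi)$, translated by $L$. The same holds for $R^-_L$, with translation $-L$.

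Any functional of these noises can be approximated in probability by one that depends on a bounded spatial interval. Hence $U_T^L(0)F(U_T^L)$, $R_L^+$ and $R_L^-$ converge jointly in law to independent limits.

The product in~\eqref{eq:tilt} is bounded in $L^2$. Indeed, $U^L_T(0)\le V_T(0)$, which has all moments by fact (i) and Minkowski's inequality. The negative moments of $R_L^\pm$ are bounded uniformly in $L$: restrict the integral to $y\in[0,1]$, drop $k_L$, and apply Jensen's inequality and fact (i).

Passing to the limit gives $\E F(U)=k\,\E[U_T(0)F(U_T)]$, with a constant $k$ that does not depend on $F$. Since $\E U_T(0)=1$, the choice $F\equiv1$ shows that $k=1$. Lemma~\ref{lem:crit} gives the first claim.

For $u\ge0$, the mass $\rho([u,u+1])$ is at most $(\int_u^{u+1}U/\int_{-1}^0U)^{1/2}$. By independence of increments, the mean of this bound is a constant times $\E U(u)^{1/2}=e^{-u/8}$. The case $u<0$ is symmetric, and the second claim follows.
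\end{proof}

\subsection{A Uniform Moment Bound}\label{app:moment}

The following conventions hold in the rest of the Appendix. Rescale time so that $\sigma_B=1$, and write $p=P_D$. Then $\lambda\Delta=p^2\eps$. Positive constants $C,c$ depend only on $a,h,p$ unless stated otherwise. Limits refer to~\eqref{eq:regime}, and bounds are asserted sufficiently far along the sequence.

A \emph{start} is a pair $(X_0,\G)$, independent of all later noise, where the $\sigma$-field $\G$ is the initial information. For a start, $\pi_n$ and $\hat X_n$ are conditioned on $\G$ as well as on $Y_{1:n}$.

\begin{lemma}\label{lem:moment}
For every start, every $\G$-measurable $m$ and every $n\ge0$,
\[
\E|X_{t_n}-\hat X_n|^4\le C\eps^4+C\,\E\big[|X_0-m|^4\,1_{[\,|X_0-m|\ge c\,t_n/\eps\,]}\big].
\]
\end{lemma}

\begin{proof}
The $L^4$ error of the conditional mean is at most twice that of any other estimate. It is therefore enough to construct one good tracker. We use coarse graining, as is common for polymers; cf.~\cite{Lac}. The constants $\alpha,\eta,R,M$ will be chosen in that order.

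\smallskip\noindent{\bf Blocks and gates.} Put $n_b=\lceil M\eps^2/\Delta\rceil$, $\tau=n_b\Delta$ and $w=\sqrt\tau$. Block $j\ge0$ consists of the scans in $(j\tau,(j+1)\tau]$. Let $\gamma_j^*$ be the integer nearest to $(X_{j\tau}-m)/w$. Gate $k\in\Z$ is the image under $h$ of $[m+(k-R)w,\,m+(k+R)w]$. Define three indicators:
\begin{enumerate}
\item $\chi_j(k)=1$ if the number of measurements of block $j$ in gate $k$ exceeds the expected clutter count by more than $pn_b/2$.
\item $\chi_j^0(k)=1$ if the clutter count there differs from its mean by at least $pn_b/4$.
\item $b_j=1$ if $\chi_j^0(\gamma_j^*)=1$, or at most $3pn_b/4$ target measurements of the block fall in gate $\gamma^*_j$, or more than $pn_b/4$ fall outside it.
\end{enumerate}
If $|k-\gamma_j^*|>2R$, the two gates are disjoint, and so
\begin{equation}
\chi_j(k)-\chi_j(\gamma_j^*)\le2b_j+\chi_j^0(k)-1.\label{eq:flags}
\end{equation}

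Condition on everything up to time $j\tau$. Chebyshev's inequality bounds the probability of $[\chi_j^0(k)=1]$ by
\[
\frac{CR\lambda w}{p^2n_b}=\frac{CR\eps}{w}\le\frac{CR}{\sqrt M}.
\]
For large $R$, the target stays within $Rw/2$ of $m+w\gamma_j^*$ during the block with probability close to one. On that event, each detection falls outside gate $\gamma_j^*$ with probability $o(1)$, since $\sigma_W/w\to0$. Also $n_b\to\infty$. Given $\eta>0$, we can thus choose an integer $R$, and then $M$, so that $[b_j=1]$ and $[\chi_j^0(k)=1]$ each have conditional probability at most $\eta$.

\smallskip\noindent{\bf The tracker.} Let $J=\lfloor n/n_b\rfloor$, and write $\nabla\gamma_j=\gamma_j-\gamma_{j-1}$. Let $\hat\gamma$ maximize
\[
\sum_{j=0}^{J-1}\big(\alpha\chi_j(\gamma_j)-2|\nabla\gamma_j|\big)
\]
over integer paths with $\gamma_{-1}=0$. The estimate of $X_{t_n}$ is $m+w\hat\gamma_{J-1}$.

Put $\gamma^*_{-1}=\gamma_0^*$ and $d_j=\hat\gamma_j-\gamma^*_j$. Let $i$ be the last index in $\{0,\dots,J-1\}$ with $|d_i|\le2R$, and let $i=-1$ if there is none. Compare $\hat\gamma$ with the path that follows $\hat\gamma$ up to $i$ and $\gamma^*$ afterwards. Optimality and~\eqref{eq:flags} give
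\[
2|d_i|+\sum_{j>i}\big(S_j(d_j)-2|\nabla d_j|\big)\ge0,
\]
where $S_j(d):=\alpha(2b_j+\chi_j^0(\gamma^*_j+d)-1)+4|\nabla\gamma_j^*|$. Since $|d_{J-1}|\le|d_i|+\sum_{j>i}|\nabla d_j|$, it follows that
\begin{equation}
e^{|d_{J-1}|}\le e^{3|d_i|}\prod_{j>i}e^{-|\nabla d_j|}\,e^{S_j(d_j)}.\label{eq:peierls}
\end{equation}

\smallskip\noindent{\bf Summing over paths.} Condition on $(X_0,\G)$, and fix deterministic values of $i$ and $(d_j)$. Once $\|a\|_\infty w\le1$, we have $|\nabla\gamma^*_j|\le2+|B_{j\tau}-B_{(j-1)\tau}|/w$ for $j\ge1$. The Cauchy--Schwarz inequality and successive conditioning bound the mean of $\prod_{j>i}e^{S_j(d_j)}$ by
\[
\big(C_0\,e^{-\alpha}(1+2\eta e^{6\alpha})^{1/2}\big)^{J-1-i},
\]
where $C_0$ is an absolute constant. Choose $\alpha$ so that $6C_0e^{-\alpha}\le e^{-1}$, and take $\eta=e^{-6\alpha}$. Sum~\eqref{eq:peierls} over all possible $i$ and $(d_j)_{j\ge i}$, using $\sum_{k\in\Z}e^{-|k|}<3$. The result is
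\[
\E\big[e^{|d_{J-1}|}\,\big|\,X_0,\G\big]\le C+e^{3|\gamma_0^*|-J}.
\]
The function $y\mapsto\log^4(e^3+y)$ is concave on $[0,\infty)$, so
\[
\E\big[d_{J-1}^4\,\big|\,X_0,\G\big]\le C+C\big(3|X_0-m|/w-t_n/w^2\big)_+^4.
\]
The tracking error is at most $w(|d_{J-1}|+1)$ plus the displacement of the target over a time of at most $2\tau$. Since $w/\eps\to\sqrt M$, the lemma follows.
\end{proof}

\subsection{Forgetting on the Time Scale $\eps^2$}\label{app:forget}

Write $\|\cdot\|$ for the total variation norm and $D(\cdot\|\cdot)$ for relative entropy. If $P$ and $Q$ are two laws of a pair $(X,Y)$, the triangle inequality gives
\begin{equation}
\E_P\|P(X\in\cdot\,|Y)-Q(X\in\cdot\,|Y)\|\le2\|P-Q\|.\label{eq:tv}
\end{equation}

Let $\Prob_0$ be the law of scans that contain only clutter. Given $X_{t_n}=x$, the density of $Y_n$ with respect to $\Prob_0$ is
\begin{equation}
\Lambda_n(x)=1-p+\frac p\lambda\sum_{z\in Y_n}\phi_{\sigma_W^2}(z-h(x)).\label{eq:lik}
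\end{equation}
It satisfies
\begin{equation}
\E_0[\Lambda_n(x)\Lambda_n(x')]=1+\frac\Delta\eps\,\phi_{2\sigma_W^2}(h(x)-h(x')).\label{eq:cov}
\end{equation}

Call a start \emph{$K$-tight} if $\E|X_0-m|^4\le K\eps^4$ for some $\G$-measurable $m$. Let $\pi_n^\circ$ be the filter that is also told $X_0$. The next proof is a quantitative form of the entropy and observability arguments of~\cite{COC,vH}.

\begin{lemma}\label{lem:forget}
Let $T\ge1$ and $N=\lceil T\eps^2/\Delta\rceil$. For any sequence of $K$-tight starts,
\[
\limsup\E\|\pi_N-\pi_N^\circ\|\le C_K\,T^{-2/5}.
\]
\end{lemma}

\begin{proof}
Constants in this proof may depend on $K$.

\smallskip\noindent{\bf A short window carries little information.} For small $\delta>0$, put $k=\lfloor\delta\eps^2/\Delta\rfloor$ and $s=t_k$. Let $Q_x$ be the law of $(Y_{1:k-1},X_s)$ given $X_0=x$. Let $\bar Q_x$ be the same law with $a=0$, and put $R_y=\Prob_0\otimes N(y,s)$. We claim that there is $\delta_0\in(0,\frac12]$ such that, for $\delta\le\delta_0$,
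\begin{equation}
\int\Big(\frac{\mathrm d\bar Q_x}{\mathrm dR_y}\Big)^2\mathrm dR_y\le(1+C\sqrt\delta)\,e^{(x-y)^2/s}.\label{eq:chi}
\end{equation}

The density in~\eqref{eq:chi} is the product of two factors. The first is $\phi_s(X_s-x)/\phi_s(X_s-y)$, whose second moment is $e^{(x-y)^2/s}$. The second is the average of $\prod_{n<k}\Lambda_n$ along a Brownian bridge from $x$ to $X_s$. We compute its second moment under $\Prob_0$ from~\eqref{eq:cov}, using two independent bridges, and expand the product.

With $c=\inf h'$, we have $\phi_{2\sigma_W^2}(h(x)-h(x'))\le\phi_{2\sigma_W^2}(c(x-x'))$, which has integral $1/c$ in $x-x'$. The joint density of the difference of the bridges at times $s_1<\dots<s_j$ is at most $\sqrt s\prod_{i=1}^{j+1}(s_i-s_{i-1})^{-1/2}$, where $s_0=0$ and $s_{j+1}=s$. So, for any endpoints, the term of order $j$ is at most
\[
\Big(\frac{\Delta}{c\eps}\Big)^j\sqrt s\sum_{s_1<\dots<s_j}\ \prod_{i=1}^{j+1}(s_i-s_{i-1})^{-1/2}\le\Big(\frac{4\sqrt s}{c\eps}\Big)^j.
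\]
For the last inequality, sum over the scan times $s_1,s_2,\dots$ in turn, using $\sum_{0<i<l}(i(l-i))^{-1/2}\le4$. Since $s\le\delta\eps^2$, this proves~\eqref{eq:chi}.

Girsanov's theorem gives $D(Q_x\|\bar Q_x)\le\|a\|_\infty^2s/2=o(1)$. The variational formula for relative entropy bounds $D(Q_x\|R_y)$ by $2D(Q_x\|\bar Q_x)$ plus the logarithm of the left side of~\eqref{eq:chi}. Hence, uniformly in $x$ and $y$,
\begin{equation}
\|Q_x-R_x\|\le C\delta^{1/4}+o(1),\qquad D(Q_x\|R_y)\le C+(x-y)^2/s.\label{eq:short}
\end{equation}

\smallskip\noindent{\bf The two filters make similar predictions at some scan.} Use~\eqref{eq:short} with $\delta=\delta_0$. By the Markov property, the conditional mutual information satisfies
\[
I(X_0;Y_{1:N}\,|\,\G)\le I(X_0;Y_{1:k-1},X_s\,|\,\G)\le\E D(Q_{X_0}\|R_m)\le C.
\]
By the chain rule, the left side equals $\sum_{n<N}\E D_n$. Here $D_n$ is the relative entropy between the laws of $Y_{n+1}$ predicted from $\pi_n^\circ$ and from $\pi_n$. We can therefore fix $n\le N/2$ with $\E D_n\le C/N$.

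\smallskip\noindent{\bf At that scan the smoothed filters are close.} Now let $\delta\le\delta_0$ be arbitrary, with the corresponding $k$ and $s$. Put
\[
v=(\pi^\circ_n-\pi_n)*\phi_s,\qquad\mathcal I=[\hat X_n-L\eps,\hat X_n+L\eps],\qquad L=T^{1/5}.
\]
Let $g=(1_{\mathcal I}\operatorname{sign}v)*\phi_s$. Then $(\pi_n^\circ-\pi_n)(g)=\int_{\mathcal I}|v|$. Also $|g|\le1$, $\int g^2\le2L\eps$ and $|g'|\le s^{-1/2}$. Consider the statistic
\[
S=\sum_{z\in Y_{n+1}}g(h^{-1}(z))-\lambda\int g(h^{-1}(z))\ud z.
\]
Under the prediction from $\mu\in\{\pi_n^\circ,\pi_n\}$, its mean is $p\,\mu(g)+O((\sqrt\Delta+\sigma_W)/\sqrt s)$, and this error is $o(1)$. Its second moment is at most $1+CL\lambda\eps\le CLN/T$.

For any laws $P$ and $Q$, the Cauchy--Schwarz inequality and the bound $\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2\le D(P\|Q)$ give
\[
(\E_PS-\E_QS)^2\le2(\E_PS^2+\E_QS^2)\,D(P\|Q).
\]
It follows that $\E\int_{\mathcal I}|v|\le C\sqrt{L/T}+o(1)$.

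By Lemma~\ref{lem:moment} and Chebyshev's inequality, $\pi_n*\phi_s$ has expected mass at most $C/L^2$ outside $\mathcal I$. The same is true of $\pi_n^\circ*\phi_s$, by the tower property. Thus
\[
\E\int|v|\le CT^{-2/5}+o(1),
\]
where $C$ does not depend on $\delta$.

\smallskip\noindent{\bf Closeness persists.} Run the model from time $t_n$ with each of the initial laws $\pi^\circ_n$ and $\pi_n$. By~\eqref{eq:short}, the two laws of $(Y_{n+1:n+k-1},X_{t_{n+k}})$ differ by at most $\int|v|+C\delta^{1/4}+o(1)$. Since $n+k\le N$, the Markov property gives the same bound for $(Y_{n+1:N},X_{t_N})$. Then~\eqref{eq:tv} yields
\[
\limsup\E\|\pi_N-\pi_N^\circ\|\le CT^{-2/5}+C\delta^{1/4}.
\]
Let $\delta\to0$.
\end{proof}

\subsection{Continuous-Time Limit on a Finite Horizon}\label{app:finite}

A \emph{test function} is a bounded function of probability measures that is Lipschitz for the bounded-Lipschitz metric. Test functions determine convergence in law, and they are also Lipschitz in total variation. The next proof follows the chaos expansion method of Alberts, Khanin and Quastel~\cite{AKQ1}; see~\cite{Cos} for Poisson environments.

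\begin{lemma}\label{lem:finite}
Fix a probability measure $\mu$ and $T>0$. Let $x_\eps$ be arbitrary points, and put $\ell=\ell(x_\eps)$. Suppose that $\G$ is trivial, that $(X_0-x_\eps)/\ell$ has law $\mu$, and that $t_N/\ell^2\to T$. Then $\E F(\hat\pi_N)\to\Pi_T^\mu(F)$ for every test function $F$.
\end{lemma}

\begin{proof}
Removing the drift changes the joint law of the path and the scans by $O(\sqrt{t_N})$ in total variation. By~\eqref{eq:tv}, we may assume that $a=0$. Then $\tilde B_s=(X_{\ell^2s}-x_\eps)/\ell$ is a Wiener process with initial law $\mu$. Put $T'=t_N/\ell^2$.

\smallskip\noindent{\bf Rescaling.} Replace each measurement $z$ by $(z-h(x_\eps))/(\ell h'(x_\eps))$. The sensor becomes a function $H$ that converges to the identity locally in $C^1$, with $H'\ge c$. The noise variance becomes $r'\to0$ and the scan interval becomes $\Delta'=\Delta/\ell^2\to0$. By~\eqref{eq:eps}, the clutter intensity becomes $p^2/\Delta'$.

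Work under $\Prob_0$. Give each point of scan $n$ an independent uniform time in the slot $((n-1)\Delta',n\Delta']$. This produces a space-time Poisson process of intensity $\kappa=(p/\Delta')^2\to\infty$. Let $\xi^\kappa$ be its compensated measure divided by $\sqrt\kappa$. Then~\eqref{eq:lik} reads
\[
\Lambda_n(u)=1+\int_{\text{slot }n}\int_\R\phi_{r'}(v-H(u))\,\xi^\kappa(\mathrm ds,\mathrm dv).
\]

\smallskip\noindent{\bf Expansion.} For bounded continuous $\varphi$, the unnormalized filter is
\[
M^\eps(\varphi):=\E_{\tilde B}\Big[\varphi(\tilde B_{T'})\prod_{n\le N}\Lambda_n(\tilde B_{n\Delta'})\Big]
=\sum_{j\ge0}\int_{s_1<\dots<s_j}g_j^\eps(s,v)\prod_{i=1}^j\xi^\kappa(\mathrm ds_i,\mathrm dv_i).
\]
Let $\bar s_i$ be the right end of the slot containing $s_i$. The kernel is
\[
g_j^\eps(s,v)=\E_{\tilde B}\Big[\varphi(\tilde B_{T'})\prod_i\phi_{r'}(v_i-H(\tilde B_{\bar s_i}))\Big]
\]
if the $\bar s_i$ are distinct and at most $T'$, and it is zero otherwise.

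The $L^1(\mathrm dv)$ norm of the kernel is at most $\|\varphi\|_\infty$. Its supremum is at most $\|\varphi\|_\infty$ times that of the joint density of the $H(\tilde B_{\bar s_i})$. For distinct slots, $\bar s_i-\bar s_{i-1}\ge(s_i-s_{i-1})/2$. Therefore, with $s_0=0$,
\begin{equation}
\int g_j^\eps(s,v)^2\ud v\le\|\varphi\|_\infty^2\,C^j\prod_{i=1}^j(s_i-s_{i-1})^{-1/2}.\label{eq:dom}
\end{equation}
The integral of this product over $0<s_1<\dots<s_j<T+1$ is $(\pi(T+1))^{j/2}/\Gamma(1+j/2)$. So the integrated bounds are summable in $j$.

Fix $0<s_1<\dots<s_j<T$. The joint density of the $H(\tilde B_{\bar s_i})$ converges pointwise, and hence in $L^1$ by Scheff\'e's lemma. Convolution with $\phi_{r'}$ is an approximate identity. So $g_j^\eps(s,\cdot)$ converges in $L^1$, and by the uniform bound also in $L^2$, to
\[
(\mu*\phi_{s_1})(v_1)\prod_{i=2}^j\phi_{s_i-s_{i-1}}(v_i-v_{i-1})\;(\phi_{T-s_j}*\varphi)(v_j).
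\]
This is the $j$th Wiener chaos kernel of $\int\varphi\,\mu_T$, where $\mu_T$ solves~\eqref{eq:she}. By~\eqref{eq:dom}, the whole sequence of kernels converges in the direct sum of the $L^2$ spaces.

\smallskip\noindent{\bf Passage to the limit.} Time-ordered multiple integrals obey the same isometry for $\xi^\kappa$ as for $\xi$. Finite combinations of indicators of products of time-ordered disjoint rectangles are dense among the kernels. For these, convergence in law is the central limit theorem for Poisson variables. Hence $M^\eps(\varphi)$ converges in law to $\int\varphi\,\mu_T$ for every bounded continuous $\varphi$, and $M^\eps(1)$ is bounded in $L^2$. It follows that the random finite measure $M^\eps$ converges in law to $\mu_T(u)\ud u$ in the weak topology~\cite[Ch.~4]{Kal}.

By Bayes' formula, the true mean of $F$ at the centered posterior, in units of $\ell$, is
\[
\E_0\int F(M^\eps(u+\cdot))\,M^\eps(\mathrm du).
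\]
The integral is a continuous function of $M^\eps$, bounded by $\|F\|_\infty M^\eps(1)$. Its mean therefore converges to $\Pi_T^\mu(F)$. Finally, $\ell(X_{t_N})/\ell\to1$ in probability, so the unit $\ell$ may be replaced by $\ell(X_{t_N})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix a test function $F$. Constants may now depend on $F$, $t_0$ and the law of $X_0$.

\smallskip\noindent{\bf The continuum filter converges to its steady state.} Consider the auxiliary model with $a=0$ and $h(x)=x$. Let $\G=\sigma(\W)$, and let $X_0/\eps$ have conditional density $\rho$. This start is $K$-tight for some $K$, by Lemma~\ref{lem:she}. Take $T\ge1$ and $N=\lceil T\eps^2/\Delta\rceil$.

Lemma~\ref{lem:finite}, applied conditionally on $\W$, and Lemma~\ref{lem:she} give $\E F(\hat\pi_N)\to\E F(\rho)$. Lemma~\ref{lem:finite} also gives $\E F(\hat\pi^\circ_N)\to\Pi_T^{\delta_0}(F)$, where $\delta_0$ now denotes the point mass at the origin. By Lemma~\ref{lem:forget},
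\begin{equation}
|\Pi_T^{\delta_0}(F)-\E F(\rho)|\le CT^{-2/5}.\label{eq:contconv}
\end{equation}

\smallskip\noindent{\bf Part (i).} Return to the given model, with $t_n\ge t_0$. Fix a large $T$, and put $k=n-N$. Since $N\Delta\to0$, eventually $t_k\ge t_0/2$. Lemma~\ref{lem:moment} with $m=0$ gives
\[
\E|X_{t_k}-\hat X_k|^4\le C\eps^4\big(1+t_0^{-4}\,\E X_0^8\big).
\]
So $(X_{t_k},\sigma(Y_{1:k}))$ is a $K$-tight start, with $K$ independent of $T$. Let $\pi_n^\circ$ be the filter that is told $X_{t_k}$. By Lemma~\ref{lem:forget}, $\limsup\E\|\pi_n-\pi_n^\circ\|\le CT^{-2/5}$.

Given $X_{t_k}=x$, the rescaled horizon $N\Delta/\ell(x)^2$ is $T/h'(x)^2+o(1)$. Every sequence of points $x_\eps$ has a subsequence along which $h'(x_\eps)$ converges. Lemma~\ref{lem:finite} and~\eqref{eq:contconv} therefore imply
\[
\limsup\ \sup_x\big|\E[F(\hat\pi_n^\circ)\,|\,X_{t_k}=x]-\E F(\rho)\big|\le CT^{-2/5}.
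\]
If $G$ is bounded and Lipschitz on $\R$, then $G(X_{t_n})-G(X_{t_k})\to0$ in $L^1$. Combining these estimates and letting $T\to\infty$, we obtain
\begin{equation}
\E[G(X_{t_n})F(\hat\pi_n)]-\E G(X_{t_n})\,\E F(\rho)\to0.\label{eq:final}
\end{equation}
The case $G\equiv1$ is (i).

\smallskip\noindent{\bf Part (ii).} Put $\Phi(\nu)=(\int u\,\nu(\mathrm du))^2$. Then
\[
\E(\hat X_n-X_{t_n})^2=\eps^2\,\E[h'(X_{t_n})^2\,\Phi(\hat\pi_n)].
\]
Define $\Phi_L$ in the same way as $\Phi$, with $u$ clipped to $[-L,L]$. It is a test function, and
\[
|\Phi(\nu)-\Phi_L(\nu)|\le2L^{-2}\int u^4\,\nu(\mathrm du).
\]
By Lemma~\ref{lem:moment},
\[
\E\int u^4\,\hat\pi_n(\mathrm du)\le C\eps^{-4}\,\E|X_{t_n}-\hat X_n|^4\le C.
\]
The corresponding moment of $\rho$ is finite by Lemma~\ref{lem:she}. Apply~\eqref{eq:final} with $G=(h')^2$ and $F=\Phi_L$, and let $L\to\infty$. Since $h'$ is bounded below, this gives
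\[
\E(\hat X_n-X_{t_n})^2=\big(\E\Phi(\rho)+o(1)\big)\,\E\,\ell(X_{t_n})^2.
\]
By~\eqref{eq:RS}, $\E\Phi(\rho)=16\zeta(3)$, which completes the proof.

\begin{thebibliography}{99}

\bibitem{AKQ1} T.~Alberts, K.~Khanin, and J.~Quastel. The intermediate disorder regime for directed polymers in dimension $1+1$. {\em Ann. Probab.}, 42:1212--1256, 2014.

\bibitem{AKQ2} T.~Alberts, K.~Khanin, and J.~Quastel. The continuum directed random polymer. {\em J. Stat. Phys.}, 154:305--326, 2014.

\bibitem{Bal} M.~Bal\'azs. Microscopic shape of shocks in a domain growth model. {\em J. Stat. Phys.}, 105:511--524, 2001.

\bibitem{BF} Y.~Bar-Shalom and T.~E. Fortmann. {\em Tracking and Data Association}. Academic Press, 1988.

\bibitem{BG} L.~Bertini and G.~Giacomin. Stochastic Burgers and KPZ equations from particle systems. {\em Comm. Math. Phys.}, 183:571--607, 1997.

\bibitem{BR} B.~M. Brown and S.~I. Resnick. Extreme values of independent stochastic processes. {\em J. Appl. Probab.}, 14:732--739, 1977.

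\bibitem{CD} L.~Chen and R.~C. Dalang. Moments and growth indices for the nonlinear stochastic heat equation with rough initial conditions. {\em Ann. Probab.}, 43:3006--3051, 2015.

\bibitem{COC} J.~M.~C. Clark, D.~L. Ocone, and C.~Coumarbatch. Relative entropy and error bounds for filtering of Markov processes. {\em Math. Control Signals Systems}, 12:346--360, 1999.

\bibitem{Cos} C.~Cosco. The intermediate disorder regime for Brownian directed polymers in Poisson environment. {\em Indag. Math.}, 30:805--839, 2019.

\bibitem{DR} A.~Dunlap and L.~Ryzhik. Viscous shock solutions to the stochastic Burgers equation. {\em Arch. Ration. Mech. Anal.}, 242:937--971, 2021.

\bibitem{EJS} E.~Emrah, C.~Janjigian, and T.~Sepp\"al\"ainen. Right-tail moderate deviations in the exponential last-passage percolation. arXiv:2004.04285, 2020.

\bibitem{FBSG} T.~E. Fortmann, Y.~Bar-Shalom, M.~Scheffe, and S.~Gelfand. Detection thresholds for tracking in clutter: a connection between estimation and signal processing. {\em IEEE Trans. Automat. Control}, 30:221--229, 1985.

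\bibitem{IH} I.~A. Ibragimov and R.~Z. Has'minskii. {\em Statistical Estimation: Asymptotic Theory}. Springer, 1981.

\bibitem{Kal} O.~Kallenberg. {\em Random Measures, Theory and Applications}. Springer, 2017.

\bibitem{KL} S.~W.~P. Kim and A.~Lamacraft. The planted directed polymer: inferring a random walk from noisy images. arXiv:2404.07263, 2024.

\bibitem{Lac} H.~Lacoin. New bounds for the free energy of directed polymers in dimension $1+1$ and $1+2$. {\em Comm. Math. Phys.}, 294:471--503, 2010.

\bibitem{MN} E.~McCulloch and A.~Nahum. Bayesian tracking of a diffusing target in two and three dimensions. arXiv:2609.00144, 2026.

\bibitem{MF} G.~R. Moreno Flores. On the (strict) positivity of solutions of the stochastic heat equation. {\em Ann. Probab.}, 42:1635--1643, 2014.

\bibitem{OY} N.~O'Connell and M.~Yor. Brownian analogues of Burke's theorem. {\em Stochastic Process. Appl.}, 96:285--304, 2001.

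\bibitem{RS} H.~Rubin and K.-S. Song. Exact computation of the asymptotic efficiency of maximum likelihood estimators of a discontinuous signal in a Gaussian white noise. {\em Ann. Statist.}, 23:732--739, 1995.

\bibitem{SV} T.~Sepp\"al\"ainen and B.~Valk\'o. Bounds for scaling exponents for a $1+1$ dimensional directed polymer in a Brownian environment. {\em ALEA}, 7:451--476, 2010.

\bibitem{vH} R.~van Handel. Uniform observability of hidden Markov models and filter stability for unstable signals. {\em Ann. Appl. Probab.}, 19:1172--1199, 2009.

\bibitem{YHM} T.~Yang, G.~Huang, and P.~G. Mehta. Joint probabilistic data association-feedback particle filter for multiple target tracking applications. In {\em Proc. American Control Conference}, 2012. Also on arXiv, March 2013.

\bibitem{YM} T.~Yang and P.~G. Mehta. Probabilistic data association-feedback particle filter for multiple target tracking applications. arXiv:1404.4386, 2014.

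\bibitem{ZWB} X.~Zhang, P.~Willett, and Y.~Bar-Shalom. Dynamic Cram\'er--Rao bound for target tracking in clutter. {\em IEEE Trans. Aerosp. Electron. Syst.}, 41:1154--1167, 2005.

\end{thebibliography}
\end{document}
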